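# Waiting Times and the Limits of Contribution Bounds in Scheduling with Non-Uniform Testing Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with testing, a job either runs for a known upper bound or is tested first, which reveals a possibly shorter processing time. For non-uniform testing times on a single machine, Albers and Eckl bounded the sum of completion times by estimating how much each job contributes to the completion of the others. These contributions add up to the total waiting time. We prove that the optimal deterministic competitive ratio for this objective is exactly $\psi^2\approx2.1479$, where $\psi^3=\psi^2+1$, with or without weights or preemption. For uniform tests without weights it is $2$. If the guarantee must hold for every pair of jobs separately, the deterministic optimum rises to about $2.3165$, so the best published algorithm is optimal in this sense. For randomized algorithms against an oblivious adversary, the ratio for waiting time lies between $(19+8\sqrt6)/23\approx1.6781$ and $\sqrt3$. The lower bound is tight for uniform tests without weights. The upper bounds $\psi^2$ and $\sqrt3$ carry over to the weighted sum of completion times, where they improve the published ratios $2.3166$ and $2.1523$. For the sum of completion times we also prove lower bounds for two classes of algorithms: $\sqrt5$ for $(\alpha,\beta)$-SORT with any parameters, and $2.02$ for all deterministic index rules.

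## 1 Introduction

Missing information can often be obtained at a price. The study of this trade-off, known as explorable uncertainty, goes back to Kahan [7]. Dürr et al. [6] introduced a scheduling version in which the price is machine time: a test may shorten a job, but all other jobs wait while it runs. Albers and Eckl [1] allowed every job its own testing time. This suits applications such as file compression or fault diagnosis, where the preparatory work differs from task to task.

Their analysis rests on the *contribution* of one job to another, that is, the time spent on the first job before the second is completed. A refinement of this method by Liu et al. [8] lowered the deterministic ratio from $4$ to $2.3166$. For uniform tests a ratio of $2$ is easy to reach, and it is natural to ask whether better contribution bounds could reach it in general.

The sum of all contributions between different jobs is a classical objective in its own right, the total waiting time. We determine its deterministic competitive ratio and find that the answer is no.

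### 1.1 Problem Statement

We are given $n$ jobs and one machine. Job $j$ has a known testing time $t_j>0$, a known upper bound $u_j>0$ and a hidden processing time $p_j\in[0,u_j]$. It can be executed untested in time $u_j$. Alternatively, it can be tested in time $t_j$ and executed at any later point in time $p_j$. The value $p_j$ is revealed when the test ends. Tests and executions are called *operations*. Our algorithms never interrupt an operation, while the lower bounds of Sections 2 and 3 allow preemption. Competitive ratios have no additive term, and randomized algorithms face an oblivious adversary.

Let $C_j$ be the completion time of $j$ and let $p_j^A$ be the time the algorithm spends on $j$. The *waiting time* of $j$ is $W_j=C_j-p_j^A$. The optimal running time of $j$ is $\rho_j=\min(u_j,t_j+p_j)$. As in [1], the contribution $c(k,j)$ is the time spent on $k$ before $C_j$. For $j\ne k$ we put

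$$d(j,k)=c(j,k)+c(k,j),\qquad \mu(j,k)=\min(\rho_j,\rho_k).$$

We say that a pair of jobs *closes* when the first of the two is completed. Then $d(j,k)$ is the time spent on both jobs until the pair closes. Hence $d(j,k)\ge\mu(j,k)$, and the offline schedule that sorts by $\rho_j$ attains equality for all pairs. Without idle time, which never helps,

$$\sum_jW_j=\sum_{j<k}d(j,k),\qquad \mathrm{OPT}=\sum_{j<k}\mu(j,k). \tag{1}$$

For the objective $\sum_jC_j$, one adds $\sum_jp_j^A$ and $\sum_j\rho_j$, respectively. An algorithm is *pairwise $c$-competitive* if $d(j,k)\le c\,\mu(j,k)$ for every pair in every instance.

Jobs are unweighted unless stated otherwise. Known weights $w_j>0$ are handled by scaling, as in [4]. We divide $t_j,u_j,p_j$ by $w_j$, run the algorithm on the scaled instance, and perform the same sequence of operations. In terms of the scaled quantities, the original objectives are

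$$\sum_jw_jW_j=\sum_{j<k}w_jw_k\,d(j,k),\qquad \sum_jw_jC_j=\sum_{j<k}w_jw_k\,d(j,k)+\sum_jw_j^2\,p_j^A. \tag{2}$$

Their optima are obtained by replacing $d$ with $\mu$ and $p_j^A$ with $\rho_j$.

### 1.2 Related Work

For $\sum C_j$ with uniform tests ($t_j\equiv1$), Dürr et al. [6] place the deterministic ratio between $1.8546$ and $2$, and the randomized ratio between $1.6257$ and $1.7453$. If all upper bounds are equal as well, Rozhoň [10] determines the asymptotic ratios exactly. Their maxima over the common upper bound are $1.86\ldots$ and $1.62\ldots$.

For non-uniform tests, Albers and Eckl [1] obtain the deterministic ratio $4$ with their algorithm $(\alpha,\beta)$-SORT. They also obtain $2\varphi$ with preemption, where $\varphi$ is the golden ratio, and $3.3794$ with randomization. Liu et al. [8] improve the bound for SORT to $1+\sqrt2$. Their algorithm PCP achieves $2.3166$, and a randomized variant achieves $2.1523$. Buld and Schulz [4] extend these results to weighted jobs. All of these proofs are pairwise, in expectation where randomness is used. This kind of accounting is familiar from non-clairvoyant scheduling [9]. A lower bound of $2$ for all parameter choices is known for SORT [1] and for PCP [4].

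Dogeas et al. [5] study the variant in which every job must be tested. In that variant, Buld [3] computes the exact ratio of SORT and shows that a pairwise analysis of that algorithm cannot attain it. Our bounds on pairwise analysis concern optional tests and apply to all deterministic algorithms. We are not aware of earlier work on the total waiting time in either model.

### 1.3 Contribution

Table 1 lists the results. Entries without a citation are proved here.

**Table 1.** Overview of results. The last column is for unweighted jobs.

| Objective | Lower bound | Upper bound | Uniform tests |
|---|---|---|---|
| $\sum W_j$, deterministic | $\psi^2\approx2.1479$ | $\psi^2$ | exactly $2$ |
| pairwise, deterministic | $\lambda\approx2.3165$ | $\lambda$ [8] | exactly $2$ |
| $\sum W_j$, randomized | $\gamma\approx1.6781$ | $\sqrt3\approx1.7321$ | exactly $\gamma$ |
| $\sum w_jC_j$, deterministic | $1.86$ [10] | $\psi^2$ | |
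| $\sum w_jC_j$, randomized | $1.6257$ [6] | $\sqrt3$ | |
| $\sum C_j$, best $(\alpha,\beta)$-SORT | $\sqrt5\approx2.2361$ | $1+\sqrt2$ [8] | |
| $\sum C_j$, deterministic index rules | $2.02$ | $\lambda$ [8] | at most $2$ [6] |

The first two rows show exactly how far deterministic contribution bounds can go. Estimating each pair separately stops at $\lambda$. Amortizing between pairs stops at $\psi^2$. A proof of a smaller ratio for $\sum C_j$ must also use the jobs' own running times. We do not determine the unrestricted ratio for $\sum C_j$.

The lower bounds come from instances with two or three jobs, and most of the work lies in matching them. To reach $\psi^2$, the decision to test a job must depend on the other jobs. We let shared random thresholds decide both what is tested and when jobs are executed. This takes up the proposal in [1] to randomize the ordering parameter $\beta$. The thresholds are independent from round to round, so the analysis holds against an adaptive adversary and can be derandomized.

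Sections 2 and 3 treat the deterministic and randomized settings. Section 4 gives the lower bounds for SORT and index rules. The longer computations are in the appendix.

## 2 Deterministic Setting

Let $\psi\approx1.46557$ be the real root of $\psi^3=\psi^2+1$, known as the supergolden ratio. Throughout, $r=\psi^2$ and $b=\psi^3$. We will use

$$b=r+1,\qquad \psi=1+1/r,\qquad 15/7<r<2.15.$$

### 2.1 Lower Bounds

**Theorem 1.** *No deterministic algorithm is better than $\psi^2$-competitive for the total waiting time, even with preemption.*

*Proof.* Take two jobs with $t_1=1$, $t_2=\psi$ and $u_1=u_2=r$. Every test that ends before the pair closes reveals the value $r$. All other processing times are $0$. We count the tests that end before the pair closes.

- With no test, $d(1,2)\ge r$ and $\mathrm{OPT}=1$.
- With one test, $d(1,2)\ge1+r=\psi^3$ and $\mathrm{OPT}\le\psi$.
- With two tests, $d(1,2)\ge1+\psi+r=\psi^4$ and $\mathrm{OPT}=\psi^2$.

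In each case the ratio is at least $\psi^2$. ∎

Uniform tests are strictly easier.

**Proposition 1.** *For uniform tests, the optimal deterministic ratio is $2$, both pairwise and for the total waiting time.*

*Proof.* With $t_1=t_2=1$ and $u_1=u_2=2$, the three cases above give the ratios $2$, $3$ and $2$.

For the upper bound we use Force Testing [1], which is DelayAll in [6]. It runs the jobs with $u_j<2$ untested in order of $u_j$, tests all other jobs, and then executes those in order of $p_j$. If $v=\min(u_j,u_k)<2$, then $d(j,k)=v\le2\min(v,1)\le2\mu(j,k)$. Otherwise $d(j,k)=2+\min(p_j,p_k)$, and $2+p_i\le2\rho_i$ holds whenever $u_i\ge2$. ∎

Now let $\lambda=(\varphi+\sqrt{\varphi^2+4\varphi})/2$, so that $\varphi(1+1/\lambda)=\lambda$. The algorithm $(\varphi,\lambda)$-PCP is pairwise $\lambda$-competitive [8]; see also [4, Lemma 3.1 and Theorem 3.2]. This cannot be improved.

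**Theorem 2.** *Let $c<\lambda$. No deterministic algorithm is pairwise $c$-competitive. Moreover, no deterministic algorithm that decides from $(t_j,u_j)$ alone whether to test $j$ is $c$-competitive for the total waiting time. Both statements allow preemption.*

*Proof.* Take three jobs with

$$(t_0,u_0)=(1,\varphi),\qquad(t_1,u_1)=(\varphi/\lambda,4),\qquad(t_2,u_2)=(\varphi^2/\lambda,4).$$

Every test that ends before job $0$ is completed reveals $p_j=u_j$. All other processing times are $0$. If a job $i\neq0$ is completed before job $0$, then $d(0,i)\ge4>\lambda\varphi\ge\lambda\mu(0,i)$. So assume that job $0$ is completed first.

Suppose job $0$ runs untested, so that $\rho_0=1$. If the test of job $1$ ends before $C_0$, then $d(0,1)\ge\varphi+\varphi/\lambda=\lambda$ and $\mu(0,1)\le1$. Otherwise $d(0,1)\ge\varphi$ and $\mu(0,1)\le\varphi/\lambda$.

Suppose job $0$ is tested, so that it takes time $1+\varphi=\varphi^2$. If the test of job $2$ ends before $C_0$, then $d(0,2)\ge\varphi^2+\varphi^2/\lambda=\lambda\varphi$ and $\mu(0,2)\le\varphi$. Otherwise $d(0,2)\ge\varphi^2$ and $\mu(0,2)\le\varphi^2/\lambda$.

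This proves the first statement. For the second, the decision on job $0$ is known in advance. We present only the jobs $\{0,1\}$ if it runs untested, and only $\{0,2\}$ otherwise. ∎

### 2.2 A Matching Algorithm

Number the jobs so that $t_1\le\dots\le t_n$, and put $t_0=0$. Draw $\xi_1,\dots,\xi_n$ independently, with $\xi_i$ uniform on $(0,t_i)$. The set of *cut points* is

$$\Pi=\{\xi_i:\ \xi_i\ge t_{i-1}\}.$$

For every $k$ and every $x\ge0$,

$$\Pr\big[\Pi\cap[x,t_k)=\emptyset\big]=\min(1,x/t_k). \tag{3}$$

Indeed, if $t_{h-1}\le x<t_h$ with $h\le k$, the probability is $(x/t_h)\prod_{h<i\le k}t_{i-1}/t_i=x/t_k$. Also, the cut points below $t_j$ are independent of the others. The set $\Pi$ is a finite substitute for the Poisson process with intensity $dx/x$.

The algorithm keeps a *key* $\kappa_j$ for each job, which is the best known upper bound on $\rho_j$. Ties between keys are broken by index.

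**Algorithm 1: Supergolden-SORT**

1. Set $\kappa_j\leftarrow u_j$ for all $j$.
2. For $i=1,\dots,n$:
   - (a) Choose a threshold $\theta_i$. Execute all unfinished jobs with key at most $\theta_i$, in order of their keys.
   - (b) If $i$ is unfinished, test it and set $\kappa_i\leftarrow\rho_i$.
3. Execute the remaining jobs in order of their keys.

The thresholds are chosen deterministically, by comparison with the independent random thresholds

$$\Theta_i=\begin{cases}\max(\psi t_i,\ b\,\xi_i)&\text{if }\xi_i\ge t_{i-1},\\ \psi t_i&\text{otherwise.}\end{cases}$$

Call $d(j,k)-r\mu(j,k)$ the *excess* of a pair. We define the *value* $V_{jk}$ of the pair by backward recursion over the steps of the algorithm.

- When the pair closes, $V_{jk}$ is the supremum of its excess over the processing times not yet revealed. It stays fixed afterwards.
- Before a test, $V_{jk}$ is the supremum, over the test result, of the value after the test.
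- Before step (a) of round $i$, $V_{jk}$ is the expected value after this step when $\theta_i=\Theta_i$.

Step 3 involves no choice and leaves the value unchanged. Thus $V_{jk}$ is the largest expected excess that an adaptive adversary can force on this pair if all future thresholds are random. In the same way, let $V_j$ be the value of the single-job excess $p_j^A-r\rho_j$. Define

$$\Phi=\sum_{j<k}w_jw_kV_{jk}\quad\text{for waiting times},\qquad \Phi=\sum_{j<k}w_jw_kV_{jk}+\sum_jw_j^2V_j\quad\text{for completion times}.$$

Among the possible values of $\Theta_i$, the algorithm picks a threshold that minimizes $\Phi$ after step (a). The minimum exists because this step has at most $n+1$ different outcomes. This is the method of conditional expectations, used in the spirit of the derandomization of Ben-David et al. [2].

**Theorem 3.** *With the respective potential, Supergolden-SORT is a deterministic $\psi^2$-competitive algorithm for $\sum w_jW_j$ and for $\sum w_jC_j$.*

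*Proof.* The core of the argument is the following lemma, proved in Appendix A.1.

**Lemma 1.** *At the start, $V_{jk}\le0$ for all $j<k$ and $V_j\le0$ for all $j$.*

Hence $\Phi\le0$ initially. A test increases no value, since each value is a supremum over the result. Before step (a), $\Phi$ equals the expectation of $\Phi$ after the step under the threshold $\Theta_i$. The minimizing threshold therefore does not increase $\Phi$ either.

At the end, every value is at least the corresponding excess. By (2), $\mathrm{ALG}-r\cdot\mathrm{OPT}\le\Phi\le0$. ∎

## 3 Randomized Setting

Let $\gamma=(19+8\sqrt6)/23$.

**Theorem 4.** *No randomized algorithm is better than $\gamma$-competitive for the total waiting time, even with uniform tests and preemption.*

*Proof.* Take two jobs with testing time $1$ and upper bound $a=1+\sqrt6/2$. Let $(p_1,p_2)$ be $(0,a)$, $(a,0)$ or $(a,a)$, with probabilities proportional to $1$, $1$ and $a-\frac32$. We multiply all expectations by the total mass $a+\frac12$. The optimum is then $2+a(a-\frac32)$.

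Consider a deterministic algorithm. If the first operation it finishes is an execution, it pays at least $a(a+\frac12)$. Otherwise this operation is a test, and we look at the next operation finished when the result is $a$. If it is an execution, the cost is at least

$$1+(1+a)(a-\tfrac12)>a(a+\tfrac12).$$

If it is the other test, the cost is at least

$$1+2+(2+a)(a-\tfrac32)=a(a+\tfrac12).$$

Since $a^2=2a+\frac12$, the ratio of the expectations is at least $(5a+1)/(a+5)=\gamma$. Yao's principle [11] completes the proof. ∎

For the upper bound we combine the cut points with a random order of tests, a device used for uniform tests in [6]. The *block* of a cut point $\ell$ consists of the jobs $j$ for which $\ell$ is the largest cut point below $t_j$. The *length* of an unfinished job is $u_j$ before its test and $p_j$ afterwards. The algorithm has a parameter $\eta\in(0,\frac12]$.

**Algorithm 2: Block-SORT**

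1. Draw $\Pi$ and, independently, a uniformly random order of the jobs.
2. For each $\ell\in\Pi$ in increasing order:
   - (a) Execute all unfinished jobs of length at most $\ell/\eta$, shortest first.
   - (b) Test the unfinished jobs of the block of $\ell$ in the random order. Execute $j$ immediately after its test if $p_j\le\ell$.
3. Execute the remaining jobs, shortest first.

**Theorem 5.** *With $\eta=(\sqrt3-1)/2$, Block-SORT is $\sqrt3$-competitive for $\sum w_jW_j$ and $\sum w_jC_j$. For uniform tests without weights and $\eta=(4\sqrt6-2)/23$, it is $\gamma$-competitive for $\sum W_j$ and $\sum C_j$.*

*Proof.* Put

$$c_1=1+2\eta,\qquad c_2=\frac{(2+3\eta)^2}{16\eta},\qquad c_3=\frac{(1+2\eta)^2}{2\eta(2+\eta)}.$$

The next lemma is proved in Appendix A.2.

**Lemma 2.** *Every pair satisfies $E[d(j,k)]\le\max(c_1,c_2,c_3)\,\mu(j,k)$, and $c_3$ may be omitted if $t_j=t_k$. Every job satisfies $E[p_j^A]\le\max(c_1,c_2)\,\rho_j$.*

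For the first choice of $\eta$ we have $c_1=c_3=\sqrt3$ and $c_2<1.64$. The second choice solves $23\eta^2+4\eta=4$, which gives $c_1=c_2=\gamma$. Summing according to (1) and (2) proves both claims. ∎

## 4 Lower Bounds for the Sum of Completion Times

The lower bounds above restrict what contribution estimates can prove about $\sum C_j$. We now give two bounds that hold regardless of the analysis, for restricted classes of algorithms. The proofs are in Appendix A.3 and A.4.

The algorithm $(\alpha,\beta)$-SORT [1] tests $j$ if and only if $u_j\ge\alpha t_j$. It assigns the index $\beta t_j$ to a test, $u_j$ to an untested execution and $p_j$ to a tested execution. It always runs an available operation of smallest index.

**Theorem 6.** *For all $\alpha,\beta\ge1$, the competitive ratio of $(\alpha,\beta)$-SORT for $\sum C_j$ is at least $\sqrt5$.*

By Theorem 3, no choice of parameters is therefore optimal. More generally, a *deterministic index rule* decides from $(t_j,u_j)$ whether to test $j$, and fixes a total order on the types of operations. The type of a test or untested execution is given by $(t_j,u_j)$, and that of a tested execution by $(t_j,u_j,p_j)$. The rule always runs an available operation of the earliest type. Examples are SORT, PCP and Force Testing, with ties between different types broken in a fixed way. Force Testing is $2$-competitive for uniform tests [1, 6]. No index rule extends this guarantee to general tests.

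**Theorem 7.** *With non-uniform testing times, every deterministic index rule has competitive ratio at least $2.02$ for $\sum C_j$.*

## 5 Conclusion

For the total waiting time, non-uniform tests raise the optimal deterministic ratio from $2$ to $\psi^2$. For pairwise guarantees they raise it from $2$ to $\lambda$. The cut points behind our matching algorithm also improve the published deterministic and randomized ratios for the weighted sum of completion times.

We leave open whether non-uniform tests also make the waiting time harder for randomized algorithms, where the ratio lies between $\gamma$ and $\sqrt3$. It would also be interesting to find the best ratio of a deterministic index rule for $\sum C_j$, which lies between $2.02$ and $\lambda$.

## A Proofs

In A.1 and A.2 we fix a pair $j<k$ and write

$$s=t_j\le t=t_k,\qquad v=\min(u_j,u_k),\qquad d=d(j,k),\qquad \mu=\min(v,\ s+p_j,\ t+p_k).$$

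### A.1 Proof of Lemma 1

The job that closes the pair has the smaller of the two keys, and its execution takes at most that key. The smaller key is $v$ until $j$ is tested, and $\min(v,s+p_j)$ from then until $k$ is tested.

If $v\le\psi s$, the pair closes before either test. Then $d=v$ and $\mu\ge v/\psi$, so the excess is negative.

Assume now that $v>\psi s$. The pair is open at the test of $j$ exactly if $\Pi\cap[v/b,s)=\emptyset$. By (3), this has probability $q_1=\min(1,v/(bs))$. If the pair closes earlier, its excess is at most $v-rs$. Let $V'$ be the value of the open pair just after $p_j$ is revealed. It suffices to show, for every $p_j$, that

$$T:=(1-q_1)(v-rs)+q_1V'\le0.$$

**Case 1: $s+p_j\ge v$ and $v\le\psi t$.** The pair closes before $k$ is tested, with $d\le s+v$ and $\mu\ge v/\psi$. So $V'\le s+v-\psi v=-(v-rs)/r$, and

$$T\le(v-rs)(1-\psi q_1).$$

If $q_1=1$, then $v\ge bs>rs$ and the right side is negative. Otherwise it equals $-(v-rs)^2/(rs)\le0$.

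**Case 2: $s+p_j\ge v$ and $v>\psi t$.** Counted from the start, the pair is open at the test of $k$ with probability $q_2=\min(1,v/(bt))$. If it closes between the two tests, its excess is at most $s+v-rt$.

Suppose $k$ is tested while the pair is open. If $t+p_k\ge v$, the excess is at most $s+t+v-rv$. Otherwise $k$ closes the pair with $d=s+\mu$ and $\mu\ge t$, and the excess is at most $s+t-rt$. Hence

$$T\le(1-q_1)(v-rs)+(q_1-q_2)(s+v-rt)+q_2(s+t+z),\qquad z=\max(v-rv,\,-rt).$$

If $v\ge bt$, then $q_1=q_2=1$ and $z=-rt$, so $T\le(2-r)t<0$.

Let $v<bt$. For $s\le v/b$ the bound increases with $s$, so we may assume $s\ge v/b$. Scale the instance so that $v=b$. Then $q_1=1/s$ and $q_2=1/t$. Using $b=r+1$, the bound becomes

$$T\le3b-rs-\frac{rt}{s}+\frac{z-b}{t}.$$

We apply the inequality of arithmetic and geometric means. For $z=b-rb$ it gives

$$T\le3b-r\Big(s+\frac ts+\frac bt\Big)\le3b-3r\,b^{1/3}=0.$$

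For $z=-rt$ it gives

$$T\le2r+3-\Big(rs+\frac{rt}s+\frac bt\Big)\le2r+3-3\psi^{7/3}<0,$$

because $(2r+3)^3<7.3^3<390<27\psi^7$.

In the remaining cases $\kappa:=s+p_j<v$. Scale so that $s=1$, and put

$$y=\min(v,b),\qquad g(x)=\frac{(b-x)(x-r)}{x}.$$

Then $q_1=y/b$ and $T=q_1\,(g(y)+V')$. The function $g$ is positive only on $(r,b)$, an interval of length $1$. Hence $g(x)\le1/(4r)<1/7$ for all $x>0$.

**Case 3: $\kappa<v$ and $\kappa\le\psi t$.** Job $j$ closes the pair before $k$ is tested, with $d=\kappa$ and $\mu\ge\kappa/\psi$. Thus $V'\le\kappa-\psi\kappa=-\kappa/r\le-1/r$, and $T<0$.

**Case 4: $\psi t<\kappa<v$.** After the test of $j$, the pair stays open until the test of $k$ with probability

$$q=\min\big(1,\ \max(1,\kappa/b)/t\big).$$

If it closes earlier, the excess is at most $\kappa-rt$. Otherwise the closing job $i$ has key $\mu\le\kappa<v$, so $\mu=t_i+p_i$. Then $d\le t+\mu$ and $\mu\ge t$, and the excess is at most $(2-r)t<-t/7$. Therefore

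$$V'\le(1-q)(\kappa-rt)-qt/7.$$

Suppose first that $\kappa>b$. Then $y=b$ and $g(y)=0$. If $q=1$, clearly $V'<0$. Otherwise $q=\kappa/(bt)$ and $V'\le qt\,(g(\kappa/t)-1/7)<0$.

Suppose now that $\kappa\le b$. Then $q=1/t$ and $\kappa\le y$, so it suffices to prove

$$g(y)+(1-1/t)(y-rt)\le1/7. \tag{4}$$

If $y\le r$, neither term on the left is positive. Otherwise write $y=r+x$ with $0<x\le1$. Since $r/y\ge1/\psi>0.64$,

$$(1-1/t)(y-rt)\le(\sqrt y-\sqrt r)^2=\frac{x^2}{(\sqrt y+\sqrt r)^2}\le\frac{x^2}{3y}.$$

As $g(y)=x(1-x)/y$, the left side of (4) is at most $(x-\frac23x^2)/(r+x)$. This is at most $1/7$, because $6x-\frac{14}3x^2\le\frac{27}{14}<r$.

**Single jobs.** For $V_j$, put $s=t_j$ and $v=u_j$. The discussion before Case 1 is unchanged. If $s+p_j\ge v$, then $V'\le s+v-rv$, which is below the bound in Case 1. Otherwise $V'=\kappa-r\kappa$, which is below the bound in Case 3. The same computations give $V_j\le0$. ∎

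### A.2 Proof of Lemma 2

The job that closes the pair has the smaller of the two current lengths. This is clear in steps 2(a) and 3. In step 2(b), the executed job has length at most $\ell$, while every other unfinished job has length greater than $\ell$. So the closing execution takes at most $v$, and at most $p_i$ for each $i\in\{j,k\}$ that has been tested.

Let $z=\min(s,\eta v)$, and let $\mathcal E$ be the event $\Pi\cap[z,s)=\emptyset$. It has probability $z/s$. If $\mathcal E$ fails, the pair closes before either test and $d=v$. If $\mathcal E$ holds, the pair is still open when the tests in the block of $j$ begin. Note that $c_2\ge\frac32$, since $(2+3\eta)^2\ge24\eta$. We write $x^+=\max(x,0)$.

**Case 1: $\mu=v$.** A job $i\in\{j,k\}$ is tested while the pair is open only if $\Pi\cap[\eta v,t_i)=\emptyset$. By (3), each test adds at most $\eta v$ to $E[d]$. Hence $E[d]\le c_1v$.

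**Case 2: $\mu=s+p$ with $p=p_j$.** Let $\mathcal K$ be the event that $k$ is tested while the pair is open. On $\mathcal E$ we have

$$d\le s+p+t\cdot\mathbf 1_{\mathcal K}.$$

This is clear if $j$ is tested while the pair is open. Otherwise $k$ was executed immediately in the block of $j$, which took less than $s$.

The event $\mathcal E\cap\mathcal K$ can occur in three ways.

- The jobs share a block and $k$ comes first. This has probability $z/(2t)$.
- They share the block of $\ell$, job $j$ comes first, and $p>\ell$. Then $[\min(p,s),t)$ contains no cut point, so the probability is at most $\min(p,s)/(2t)$.
- There is a cut point in $[s,t)$ but none in $[\max(s,\eta p),t)$. This has probability at most $(\eta p-s)^+/t$.

Since $\eta\le\frac12$, we have $\min(p,s)/2+(\eta p-s)^+\le p/2$. Therefore

$$E[d]\le\Big(1-\frac zs\Big)v+\frac32z+\frac32p. \tag{5}$$

If $z=s$, the first two terms sum to $\frac32s$. If $z=\eta v$, they sum to $(1+\frac32\eta)v-\eta v^2/s$, whose maximum over $v$ is $c_2s$. Hence $E[d]\le c_2\mu$.

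If $s=t$, the two jobs play symmetric roles, and Cases 1 and 2 cover all possibilities.

**Case 3: $\mu=t+p$ with $p=p_k$.** Scale so that $t=1$. Then $v\ge\mu\ge1$. Put $m=\min(p_j,v)$ and $y=\max(s,\eta m)$. On $\mathcal E$, one of the following happens.

- Job $k$ is tested while the pair is open, and $d\le1+s+p$.
- Job $j$ is executed immediately, before $k$ is tested, and $d\le2s\le1+s$.
- The pair closes in step 2(a) at a cut point in $[y,1)$, and $d=s+m$. Given $\mathcal E$, this has probability at most $(1-y)^+$.

The first bound improves by $s$ if the jobs share the block of $\ell$, job $k$ comes first, and $p\le\ell$. By (3), this happens together with $\mathcal E$ with probability at least $(z-p)/2$. Altogether, $E[d]\le H+\frac32p$, where

$$H=\Big(1-\frac zs\Big)v+\frac zs\Big(1+s-\frac{s^2}2+(m-1)^+(1-y)^+\Big).$$

We compare $H$ with the quadratic

$$h(x)=1+x-\frac{x^2}2+\Big(\frac x\eta-1\Big)(1-x)=\Big(2+\frac1\eta\Big)x-\Big(\frac12+\frac1\eta\Big)x^2,$$

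whose maximum is $c_3$.

Let $z=s$. If $m\le1$ or $y\ge1$, then $H\le\frac32$. Otherwise $s\le y<1$ and $m\le y/\eta$, which gives $H\le h(y)$.

Let $z=\eta v<s$. Then $y=s$ and $(m-1)^+\le v-1$, so

$$H\le v+z\Big(2-\frac s2-v\Big)\le v+z\Big(2-\frac z2-v\Big)=h(z).$$

In all cases, $E[d]\le\max(c_3,\frac32)\,\mu$.

**Single jobs.** Put $s=t_j$ and $v=u_j$. The job is tested with probability $z/s$, so $E[p_j^A]=(1-z/s)v+(z/s)(s+p_j)$. This is at most $v+z\le c_1v$. It is also at most the right side of (5), and hence at most $c_2(s+p_j)$. ∎

### A.3 Proof of Theorem 6

Consider an instance with $N$ jobs in a first group and $\lfloor xN\rfloor$ jobs in a second. Let $d_{11},d_{12},d_{22}$ be lower bounds on $d$ within and between the groups, and let $\mu_{11},\mu_{12},\mu_{22}$ be upper bounds on $\mu$. The jobs' own running times add only $O(N)$ to the objective. Letting $N\to\infty$, the competitive ratio for $\sum C_j$ is at least

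$$\frac{d_{11}+2x\,d_{12}+x^2d_{22}}{\mu_{11}+2x\,\mu_{12}+x^2\mu_{22}}. \tag{6}$$

We list these bounds as triples, in the limit $\varepsilon\to0$.

**Case 1: $\alpha\ge\sqrt5$.** A single job with $t=1$, $u=\alpha-\varepsilon$ and $p=0$ gives the ratio $\alpha$.

**Case 2: $\alpha\le\beta$.** We adapt an instance for obligatory tests from [5]. The first group has $t=1$ and $u=p=\beta+\varepsilon$. The second has $t=1+2\varepsilon$, $u=\alpha t$ and $p=0$. SORT tests the whole first group, executes it, and only then starts the second. So $d=(2+\beta,\,1+\beta,\,1)$ and $\mu=(\beta,1,1)$. For $x=1/\varphi$ we have $1+2x=\sqrt5$ and $2x+x^2=\varphi$, and (6) equals

$$\frac{\sqrt5\,\beta+2+\varphi}{\beta+\varphi}=\sqrt5.$$

**Case 3: $\beta<\alpha\le\varphi$.** As in [1, 4], take a single group, with $t=1$ and $u=p=\alpha$. All tests precede all executions, so (6) equals $1+2/\alpha\ge\sqrt5$.

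**Case 4: $\beta<\alpha$ and $\varphi<\alpha<\sqrt5$.** The first group has $t=1$, $u=\alpha$ and $p=\beta+2\varepsilon$. The second has $t=(\beta+2\varepsilon)/\alpha$, $u=\beta+\varepsilon$ and $p=0$. SORT tests the first group, runs the second untested, and then executes the first. So $d=(2+\beta,\,1+\beta,\,\beta)$ and $\mu=(\alpha,\,\beta/\alpha,\,\beta/\alpha)$. With $x=1$, it remains to show

$$4+4\beta-\sqrt5\,(\alpha+3\beta/\alpha)\ge0.$$

The left side is linear in $\beta\in[1,\alpha]$. At $\beta=1$ it equals $(\sqrt5-\alpha)(\sqrt5\,\alpha-3)/\alpha>0$. At $\beta=\alpha$ it equals $(4-\sqrt5)\alpha+4-3\sqrt5$, which is positive for $\alpha>1.54$. ∎

### A.4 Proof of Theorem 7

Consider jobs of class $A$, with $(t,u)=(1,2.1)$, and of class $B$, where both numbers are multiplied by $1.31$. Call a job *long* if $p=u$ and *short* if $p=0$. If either class runs untested, a single short job gives the ratio $2.1$. So assume that both classes are tested.

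Let $\tau_A,\tau_B$ be the types of their tests, let $e_A,e_B$ be the types of their long executions, and let $\prec$ be the order of the rule. We apply (6) in each case.

**Case 1: $e_A\prec\tau_A$.** Use only class $A$. Let the first $N$ tested jobs be long and the rest short, with $x=1.06$. Every long job is executed directly after its test. So $d=(3.1,3.1,1)$ and $\mu=(2.1,1,1)$, and the ratio is at least $10.7956/5.3436>2.02$. The case $e_B\prec\tau_B$ is the same up to scaling.

From now on, $\tau_A\prec e_A$ and $\tau_B\prec e_B$.

**Case 2: $e_A\prec\tau_B$.** Take long jobs of class $A$ and short jobs of class $B$, with $x=1/3$. Then $d=(4.1,3.1,1.31)$ and $\mu=(2.1,1.31,1.31)$. The ratio is at least $56.81/28.07>2.02$.

**Case 3: $e_B\prec\tau_A$.** Take long jobs of class $B$ and short jobs of class $A$, with $x=1$. Then $d=(5.371,4.061,1)$ and $\mu=(2.751,1,1)$. The ratio is at least $14.493/5.751>2.5$.

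**Case 4: both tests precede both long executions.** Take long jobs of both classes, with $x=1$. Then $d=(4.1,4.41,5.371)$ and $\mu=(2.1,2.1,2.751)$. The ratio is at least $18.291/9.051>2.02$. ∎
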